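# An asymptotic power envelope for k-MST two-sample tests against high-dimensional Gaussian scale alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized edge-count test of Chen and Friedman was designed to detect scale differences from a similarity graph. We determine how well *any* test can do this from the sample labels and the $k$-MST. We consider $N$ observations from two isotropic Gaussian distributions in $\mathbb R^d$, with equal means, comparable sample sizes, and standard deviations in ratio $\sigma$. For fixed $k$ and $d\ge N^{1/9}$, we obtain the exact limiting power envelope. Its detection boundary is $|\log\sigma|=d^{-1/2}N^{-(\sqrt6-2)+o(1)}$, where $\sqrt6-2\approx0.449$. The exponent of the generalized edge-count test is at most $1/4$, and that of the raw data is $1/2$. The envelope is attained by counting the nodes of degree $k$ in each sample, which for $k=1$ is the degree test of Friedman and Rafsky. This optimality extends to $k=N^{\kappa+o(1)}$ with $\kappa<1/3$ when $d\ge N^{2/3}$. For $1/3<\kappa<1$ and $d$ at least a power of $N$, a rank test on the degrees is as efficient as the raw data.

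## 1 Introduction

A graph-based two-sample test works in two steps. The pooled observations are replaced by a similarity graph, and the labelled graph is then replaced by a statistic. Power can be lost in either step, but a better statistic can only repair the second loss. To know how far a given test can be improved, one needs to separate the two.

Friedman and Rafsky (1979) proposed several tests on the minimum spanning tree (MST). The best known counts the edges between the samples. Another, the *degree test*, asks whether the leaves are shared proportionally between the samples. Chen and Friedman (2017) observed that the edge count can miss scale differences in high dimension, and introduced a statistic $S$ built from the two within-sample counts. They applied it to the $k$-MST, the union of $k$ successive MSTs. In their Gaussian scale simulations they found the degree test dominated by $S$. They left the choice of $k$ open.

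The power of such statistics has since been studied in several regimes. In fixed dimension, Bhattacharya (2019, 2020) obtained efficiencies and detection thresholds, and Kanekar (2025) treated nearest-neighbor graphs with growing $k$. Closest to our setting, Chen (2026) derived the local power of $S$ on the directed nearest-neighbor graph for balanced Gaussian samples, with $d$ a small multiple of $\log N$. In higher dimension, observations near the center become hubs (Newman, Rinott and Tversky, 1983; Radovanović, Nanopoulos and Ivanović, 2010). Zhu and Chen (2023) showed that hubs can weaken $S$, and modified the graph to suppress them.

These power results concern particular statistics. They do not say what a test could extract from the entire labelled $k$-MST. We answer this question for isotropic Gaussian scale alternatives. When $k$ is fixed and $d\ge N^{1/9}$, all the usable information lies in the $2\times2$ table of the degree test. The upper bound on power comes from a leave-one-out argument. It reduces the problem to asking what the graph reveals about the norm of one observation when all the others are known.

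Section 2 formulates the problem and Section 3 defines the statistics. Section 4 compares their detection rates with that of $S$. Section 5 contains the main theorems. We discuss limitations in Section 6 and conclude in Section 7. Proofs are in the Appendix.

## 2 The problem

Let sample $\mathbf X$ have size $n$ and an independent sample $\mathbf Y$ have size $m$. Put $N=n+m$, $p=n/N$, $q=m/N$ and $L=\log N$. The observations are independent, with distributions
$$F_{\mathbf X}=\mathcal N(0,\sigma^{-2q}I_d),\qquad F_{\mathbf Y}=\mathcal N(0,\sigma^{2p}I_d),\qquad \delta:=\sqrt{2d}\,\log\sigma .$$
The $k$-MST is invariant under translation and dilation, so this covers any two isotropic Gaussians with a common mean. We write $\mathbf P_\delta$ and $\mathbf E_\delta$ for probability and expectation.

List the pooled observations in uniformly random order as $Z_1,\dots,Z_N$. Let $g_i=1$ if $Z_i$ is from $\mathbf Y$, and $g_i=0$ otherwise. The $k$-MST is $G=F_1\cup\dots\cup F_k$, where $F_l$ is the Euclidean minimum spanning forest of the edges unused by $F_1,\dots,F_{l-1}$. This is the usual definition whenever the successive spanning trees exist.

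Every degree $|G_i|$ is at least $k$. We call node $i$ a *leaf* if $|G_i|=k$. A *graph-based test* is any function $\psi(G,g)\in[0,1]$. It may be designed with knowledge of $d$ and $\sigma$.

Throughout the paper, $N\to\infty$ and, for some constant $c_0>0$,
$$p\to p_0\in(0,1),\qquad \frac{\log k}{\log N}\to\kappa\in[0,1),\qquad d\ge N^{c_0}.\tag{1}$$

Define
$$x_i=\frac{d-\|Z_i\|^2}{\sqrt{2d}},\qquad y_{ij}=\frac{\langle Z_i,Z_j\rangle}{\sqrt d},\qquad c_{ij}=\frac{2d-\|Z_i-Z_j\|^2}{\sqrt{2d}}=x_i+x_j+\sqrt2\,y_{ij}.$$
A large $x_i$ means a central observation, and a large $c_{ij}$ means a short edge. Also put
$$\ell=\sqrt{6\log(N/k)},\qquad \lambda(x)=Ne^{-(\ell-x)_+^2/4},\qquad r=\ell-2\sqrt L,\qquad \tau=\sqrt{3(1-\kappa)}-\sqrt2 .$$

An informal calculation explains these quantities. Under the null, the $x$'s and $y$'s are nearly standard normal. The $k$ nearest neighbors of node $i$ are roughly the nodes $j$ with $x_j+\sqrt2y_{ij}\ge\ell$, so node $j$ is chosen about $\lambda(x_j)$ times. Since $\lambda(r)=1$, nodes with $x_j<r$ should be leaves.

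When $\kappa<1/3$, the cutoff $r\sim\tau\sqrt{2L}$ lies far in the tail. Most nodes are then leaves, whose norms are almost invisible in the graph. Most other nodes have $x_j$ close to $r$. This suggests that only leaf status matters.

## 3 Two degree statistics

Let $D_i$ be the indicator that node $i$ is not a leaf. Put $U=\sum_iD_i$ and $K=\mathbf E_0U$. The degree statistic is
$$T=-\frac{\sum_iD_i(g_i-q)}{\sqrt{pq\,U(N-U)/(N-1)}},$$
with $T=0$ if the denominator vanishes. For $k=1$, $NT^2/(N-1)$ is Pearson's statistic for the table of Friedman and Rafsky.

**Lemma 3.1.** *Assume (1) with $\kappa<1/3$. Under the null:*

1. *$K=N^{1-\tau^2+o(1)}$;*
2. *$N\,\mathbf P_0(D_1=1,\ |x_1-r|>1)\le Ke^{-c\sqrt L}$ for some $c>0$ and all large $N$;*
3. *$U/K\to1$ in mean square.*

The proof is in Appendix A.3.

For denser graphs we use the ranks of the degrees, with ties broken by index. With $\Phi$ the standard normal distribution function, let
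$$e_i=\Phi^{-1}\!\left(\frac{\text{rank of }|G_i|}{N+1}\right),\qquad T_{\rm rank}=-\frac{\sum_ie_i(g_i-q)}{\sqrt{pqN}} .$$

## 4 Power comparison

Let $R_1$ and $R_2$ count the edges within $\mathbf X$ and within $\mathbf Y$. The statistic $S$ is the squared Mahalanobis distance of $(R_1,R_2)$ from its permutation mean. It responds to scale through $R_1-R_2$, which weights each label by the degree of its node. The hubs then dominate the variance.

**Proposition 4.1.** *Assume (1). If $|\delta|\le(Nk)^{-1/4-c}$ for a fixed $c>0$, then $S$ is bounded in $\mathbf P_\delta$-probability. In particular, its $\chi^2_2$ $p$-value does not tend to zero.*

The proof is in Appendix A.8. Table 1 compares this bound with the rates proved in Section 5.

**Table 1.** Exponents $\beta$ in the detection boundary $|\delta|=N^{-\beta+o(1)}$, for $d\ge N^{2/3}$. Larger is better.

| | $k$ fixed | $k=N^{0.1}$ | $k=N^{0.2}$ | $k=N^{0.5}$ |
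|---|---|---|---|---|
| $S$ (upper bound) | 0.250 | 0.275 | 0.300 | 0.375 |
| Best graph-based test | 0.449 | 0.474 | 0.491 | 0.500 |
| Best test on the raw data | 0.500 | 0.500 | 0.500 | 0.500 |

## 5 Asymptotics

Fix $\alpha\in(0,1)$ and let $z_\alpha=\Phi^{-1}(1-\alpha)$.

### 5.1 The power envelope for sparse graphs

**Theorem 5.1.** *Assume (1), with $\kappa<1/3$ and $d\ge k^2N^{\tau^2+c_0}$. Put $h_N=\delta r\sqrt{pqK}$.*

1. *Suppose $h_N\to h\in\mathbb R$. Every sequence of graph-based tests with $\limsup\mathbf E_0\psi\le\alpha$ satisfies*
$$\limsup\mathbf E_\delta\psi\le\Phi(|h|-z_\alpha),\tag{2}$$
$$\limsup\tfrac12(\mathbf E_\delta\psi+\mathbf E_{-\delta}\psi)\le\Phi(h-z_{\alpha/2})+\Phi(-h-z_{\alpha/2}).\tag{3}$$
2. *If $h_N\to h\in\mathbb R$, then $T\to\mathcal N(h,1)$ in distribution under $\mathbf P_\delta$. Hence the one-sided degree test in the direction of $h$ attains (2), and the test $|T|>z_{\alpha/2}$ attains (3).*
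3. *If $|h_N|\to\infty$ and $|\delta|\le N^{-1/4}/L$, then $|T|\to\infty$ in probability.*

The proof is in Appendix A.6. By Lemma 3.1, the detection boundary is
$$|\log\sigma|\asymp(dK\log N)^{-1/2}=d^{-1/2}N^{-(1-\tau^2)/2+o(1)}.$$
Below it, the case $h=0$ of (2) shows that no graph-based test has limiting power above its level.

**Remark 5.2.** For fixed $k$, we have $\tau^2=5-2\sqrt6<1/9$. So $d\ge N^{1/9}$ suffices, and the exponent is $\sqrt6-2$. For every $\kappa<1/3$, we have $2\kappa+\tau^2<2/3$, so $d\ge N^{2/3}$ suffices.

The main estimate concerns a truncated and centered version of $x_i$:
$$b_i=x_i1_{\{|x_i|\le10\sqrt L\}}-\mathbf E_0\big[x_i1_{\{|x_i|\le10\sqrt L\}}\big],\qquad \bar b_i=\mathbf E_0[b_i\mid G,Z_{-i}],$$
where $Z_{-i}$ denotes all observations except $Z_i$.

**Lemma 5.3.** *Assume (1), with $\kappa<1/3$ and $d\ge k^2N^{c_0}$. Then*
$$\sum_i\mathbf E_0(\bar b_i-rD_i)^2=O\big(K+Nk^2L^2/d\big).$$

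The proof is in Appendix A.4. Under the conditions of Theorem 5.1, this error is negligible compared with $\sum_i\mathbf E_0(rD_i)^2=r^2K$.

### 5.2 Full efficiency for denser graphs

**Theorem 5.4.** *Assume (1) with $1/3<\kappa<1$, and let $\delta\sqrt{pqN}\to h\in\mathbb R$. Then $T_{\rm rank}\to\mathcal N(h,1)$ in distribution under $\mathbf P_\delta$. With this $h$, the bounds (2) and (3) hold for all tests of asymptotic level $\alpha$, including those that use the raw observations. The one-sided and two-sided tests based on $T_{\rm rank}$ attain them.*

The proof is in Appendix A.7.

## 6 Discussion

Theorem 5.1 is compatible with the simulations of Chen and Friedman, which have $N=100$. In their Table 2, the degree test rejects in 59 and 62 of 100 trials at $d=10$ and $d=20$. On the same 1-MST, $S$ rejects in 57 and 66. At these dimensions, the clear advantage of $S$ appears only on denser graphs. Our results are asymptotic, and we have not determined the sample size at which $T$ overtakes $S$.

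The optimality statements concern isotropic Gaussian scale alternatives only. They do not recommend $T$ for location alternatives. The critical case $\kappa=1/3$ is not covered, and we have not shown that the dimension condition in Theorem 5.1 is necessary.

## 7 Conclusion

For isotropic Gaussian scale alternatives, under the stated dimension conditions, the loss due to the graph can be separated from the loss due to the statistic. With fixed $k$, replacing $S$ by the degree statistic raises the detection exponent from at most $1/4$ to $\sqrt6-2$. No further gain in local power is possible on that graph, even in the constant. The remaining loss is polynomial for every $\kappa<1/3$ and disappears for $1/3<\kappa<1$.

## Appendix A: Proofs

Throughout, $N$ is large, and $c,C$ are positive constants that may change from line to line. Put $\varepsilon=L^{-1/4}$, and write $A\lesssim B$ for $A\le e^{CL^{1/4}}B$. Note that $\ell\asymp\sqrt L$ and $e^{\ell^2/6}=N/k$.

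In A.1–A.4 the observations are independent with law $\gamma=\mathcal N(0,I_d)$.

### A.1 Preliminaries

Call a number *moderate* if its absolute value is at most $10\sqrt L$.

**Lemma A.1.**

1. *The variable $x_1$ is moderate with probability at least $1-N^{-40}$. So is $y_{12}$, given any $Z_1$ with $x_1$ moderate.*
2. *The following are $1+o(1)$ times the corresponding standard normal densities: the density of $x_1$; that of $y_{13}$ given $(Z_1,x_3)$; and that of $(y_{13},y_{23})$ given $(Z_1,Z_2,x_3)$. This holds uniformly when the arguments and the conditioning values of $x_1,x_2,x_3,y_{12}$ are moderate.*

*Proof.* For $x_1$, use $\mathbf P(|\chi^2_d-d|\ge2\sqrt{dt}+2t)\le2e^{-t}$ (Laurent and Massart, 2000) with $t=45L$, and apply Stirling's formula to the $\chi^2_d$ density. Given $Z_1$, the variable $y_{12}$ is exactly $\mathcal N(0,\|Z_1\|^2/d)$.

The first $s\in\{1,2\}$ coordinates of a uniform point on the sphere of radius $\sqrt d$ have density proportional to $(1-\|v\|^2/d)^{(d-s-2)/2}$. The conditional laws in part 2 are images of these laws under matrices $I+O(\sqrt{L/d})$. The errors in the log densities are $O(L^2/\sqrt d)=o(1)$. ∎

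Let $G^{(i)}$ be the $k$-MST of $Z_{-i}$.

**Lemma A.2.** *Almost surely:*

1. *$G$ joins every node to its $k$ nearest neighbors;*
2. *every edge of $G$ not incident to $i$ belongs to $G^{(i)}$;*
3. *if $i$ is a leaf, then $G$ consists of $G^{(i)}$ and the edges from $i$ to its $k$ nearest neighbors.*

*Proof.* Each forest contains the shortest unused edge at every node that has one. This gives part 1.

An edge is unused after stage $l$ exactly when it is unused after stage $l-1$ and its ends are joined by a path of shorter edges unused after stage $l-1$. By induction, an edge unused for $Z_{-i}$ is unused for the full sample. This gives part 2.

A leaf has unused edges at every stage, so it has exactly one edge in each forest. Deleting a node of degree one from a minimum spanning forest gives the minimum spanning forest of the remaining graph. Induction gives part 3. ∎

### A.2 Degrees in the k-MST

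**Lemma A.3.** *Assume (1).*

1. *There are an event $\mathcal E$ with $\mathbf P(\mathcal E^c)\le N^{-20}$ and variables $Q_j$ such that $|G_j|\le k+Q_j$ for all $j$ on $\mathcal E$. Given $Z_j$ with $x_j$ moderate, $Q_j$ is binomial with mean $\lesssim\lambda(\max\{x_j,-\ell/3\})$. On $\mathcal E\cap\{\max_ix_i\le\ell\}$, all $k$ forests are spanning trees.*
2. *For every $M>0$ there is a constant $C_M>0$ such that*
$$\mathbf P\big(|G_j|-k\ge e^{-C_ML^{1/4}}\lambda(x_j)\mid Z_j\big)\to1,$$
*uniformly over $Z_j$ with $-M\le x_j\le\ell$ and $\lambda(x_j)\ge e^{2C_ML^{1/4}}$.*
3. *$\mathbf E\sum_j|G_j|^2\lesssim(Nk)^{3/2}$.*

*Proof of part 1.* We run Kruskal's algorithm for all the forests at once, as in Janson and Sorkin (2022). Edges are processed in decreasing order of $c_{ij}$. Each enters the first forest, if any, in which it closes no cycle.

*Step 1: a connected core.* Let $H=\{i:\ell/3\le x_i\le\ell/3+1\}$. By Lemma A.1 and the Chernoff bound, outside an event of probability $O(N^{-39})$ all $x_i$ are moderate and
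$$|H|\ge cNe^{-\ell^2/18}/\ell=cke^{\ell^2/9}/\ell .$$
Condition on such values of the $x_i$.

On the interval $[-2,\,2\ell/3-\varepsilon]$, the density of $\sqrt2y_{uv}$ given $Z_u$ is at least $f_0=ce^{-\ell^2/9+\ell\varepsilon/3}$. Put $\varpi=f_0\varepsilon/k$. Then $|H|\varpi\ge L^3$.

Divide $[4\ell/3-2\varepsilon,\,4\ell/3-\varepsilon]$ into $k$ equal windows. For $u,v\in H$, the variable $c_{uv}$ falls in a given window with probability at least $\varpi$, given $Z_u$. We claim that the edges inside $H$ in each window connect $H$.

Fix a window and a set $J\subset H$ of size $s$, with $1\le s\le|H|/2$. Condition on the observations in $J$, with their mutual $y$'s moderate. For $v\in H\setminus J$, let $\xi_v$ count the window edges from $v$ to $J$. These counts are independent. By Lemma A.1,
$$\mathbf E\xi_v\ge s\varpi,\qquad \mathbf E\xi_v^2\le\mathbf E\xi_v+1.01(\mathbf E\xi_v)^2 .$$
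By Cauchy–Schwarz, $\mathbf P(\xi_v>0)\ge\{1.01+(s\varpi)^{-1}\}^{-1}$. This is at least $0.98$ if $s\varpi\ge100$, and at least $s\varpi/102$ otherwise.

The probability that all $y$'s are moderate and some $J$ has no window edge to $H\setminus J$ is therefore at most
$$2^{|H|}(0.02)^{|H|/2}+\sum_{s\ge1}N^se^{-s\varpi|H|/204}\le e^{-cL^3}.$$
A union bound over the windows proves the claim, outside an event of probability $O(N^{-38})$.

When the claim holds, $H$ lies in one component of each of $F_1,\dots,F_l$ after the $l$th window is processed. Indeed, by induction, the edges of that window inside $H$ close cycles in $F_1,\dots,F_{l-1}$, so all are offered to $F_l$.

*Step 2: joining other nodes to the core.* Put $\theta_v=\min\{x_v,\ell/3\}+\ell-3\varepsilon$. Let $v\notin H$ have $x_v\le\ell$, and let $u\in H$. The condition $c_{uv}\in[\theta_v,\theta_v+\varepsilon]$ asks $\sqrt2y_{uv}$ to lie in a subinterval of $[-2,\,2\ell/3-\varepsilon]$ of length $\varepsilon$.

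Given $Z_v$, these events are independent over $u$, and their expected number is at least $kL^3$. So at least $k$ occur, except with probability $e^{-cL^3}$. These edges are processed after all the windows. The same induction shows that the $l$th of them leaves $v$ joined to $H$ in $F_1,\dots,F_l$.

Let $\mathcal E$ be the event that all $x$'s and $y$'s are moderate and Steps 1 and 2 succeed. On $\mathcal E$, every $v$ with $x_v\le\ell$ is joined to the connected set $H$ in all $k$ forests by the time the algorithm passes level $\theta_v$. This proves the statement about spanning trees.

*Step 3: counting edges at $j$.* Let
$$Q_j=\#\{v\ne j:\ x_v>\ell\ \text{ or }\ c_{jv}\ge\theta_v\}.$$
On $\mathcal E$, each forest contains at most one edge $(j,v)$ not counted by $Q_j$. A second such edge would close a cycle, since both other endpoints are already joined to $H$. Thus $|G_j|\le k+Q_j$.

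Put $z=(\ell-\max\{x_j,-\ell/3\})_+$, so $z\le4\ell/3$. The bound on the mean is trivial if $z=0$. Otherwise, a node $v$ counted by $Q_j$ satisfies one of
$$\sqrt2y_{jv}\ge z-3\varepsilon,\qquad x_v+\sqrt2y_{jv}\ge z+\ell/3-3\varepsilon,\qquad x_v>\ell .$$
By Lemma A.1, these events have conditional probabilities $\lesssim e^{-z^2/4}$, $e^{-(z+\ell/3)^2/6}$ and $e^{-\ell^2/2}$. Since $\ell\ge3z/4$, all three are $\lesssim e^{-z^2/4}$.

*Proof of part 2.* Condition on $Z_j$. Let $W$ count the nodes $v\neq j$ with
$$-10\sqrt L\le x_v\le x_j-1,\qquad \ell\le c_{jv}-x_v\le\ell+\varepsilon .$$
Then $W$ is binomial with mean $w\gtrsim\lambda(x_j)$, the constant depending on $M$. Choose $C_M$ so that $w/4\ge e^{-C_ML^{1/4}}\lambda(x_j)$. In the stated range $w\to\infty$, so $W\ge w/2$ with probability tending to one.

Given also such a $Z_v$, the expected number of $u\notin\{j,v\}$ with $c_{uv}\ge x_v+\ell$ is $O(Ne^{-\ell^2/6}/\ell)=O(k/\ell)$. So $j$ is among the $k$ nearest neighbors of $v$, except with probability $O(1/\ell)$. By Markov's inequality, with probability tending to one at most $w/4$ of the counted nodes fail to be adjacent to $j$.

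Finally, the number of $u$ with $c_{ju}\ge x_j+\ell-\varepsilon$ is binomial with mean at least $cke^{\ell\varepsilon/3}/\ell\ge kL^3$. It is at least $k$ with probability tending to one. In that case no counted node is among the $k$ nearest neighbors of $j$, because $c_{jv}\le x_j-1+\ell+\varepsilon$. Lemma A.2 gives $|G_j|\ge k+w/4$.

*Proof of part 3.* For every $x$, we have $e^{-x^2/2}\lambda(x)^2\le N^2e^{-\ell^2/4}$. Integrate this over moderate $x\ge-\ell/3$, and use it at $x=-\ell/3$ for the lower tail. Part 1 then gives
$$\mathbf E\sum_j|G_j|^2\lesssim Nk^2+N^3e^{-\ell^2/4}\le2(Nk)^{3/2}.\qquad∎$$

### A.3 Proof of Lemma 3.1

Here $c\sqrt L\le r\le\sqrt L/2$. For $t\le2\sqrt L$, we have $\lambda(r+t)=\exp(t\sqrt L-t^2/4)$. Applying Lemma A.3(2) on $[r+C\varepsilon,\,r+C\varepsilon+1]$, with $C$ large, gives $K\gtrsim Ne^{-r^2/2}$.

For $t\ge0$,
$$e^{-(r-t)^2/2}\lambda(r-t)\le e^{-r^2/2}e^{-t\sqrt L/2}.$$
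Lemma A.3(1), Markov's inequality and Lemma A.1 therefore give, for $t\in\{0,1\}$,
$$\mathbf P(D_1=1,\ x_1\le r-t)\lesssim e^{-r^2/2-t\sqrt L/2},\qquad \mathbf P(x_1>r+t)\lesssim e^{-r^2/2-rt}.$$
Taking $t=0$ proves part 1, and taking $t=1$ proves part 2.

For part 3, let $U^{(i)}$ count the non-leaves of $G^{(i)}$. It depends only on $Z_{-i}$, so the Efron–Stein inequality (Boucheron, Lugosi and Massart, 2013, Theorem 3.1) gives
$$\operatorname{Var}U\le\sum_i\mathbf E(U-U^{(i)})^2.$$

Suppose all $k$ forests are spanning trees. Then $|G|=k(N-1)$ and $|G^{(i)}|\le k(N-2)$. By Lemma A.2(2), $G^{(i)}$ has at most $|G_i|-k$ edges outside $G$. Hence $|U-U^{(i)}|\le3|G_i|$.

The supposition fails with probability at most $N^{-20}+CNe^{-\ell^2/2}=O(k^3/N^2)$. Since $k\le N^{1/3}$,
$$\operatorname{Var}U\lesssim(Nk)^{3/2}+Nk^3\le2N^3e^{-\ell^2/4}.$$
Therefore
$$\frac{\operatorname{Var}U}{K^2}\lesssim Ne^{r^2-\ell^2/4}=e^{3r^2/4-r\sqrt L}\le N^{-c}.\qquad∎$$

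### A.4 Proof of Lemma 5.3

Regard $x$ and $b$ as functions on $\mathbb R^d$. We have $|b|\le11\sqrt L$ and, by Cauchy–Schwarz, $\mathbf E(b-x)^2=O(N^{-20})$. Let $\gamma_u=\mathcal N(0,e^{u\sqrt{2/d}}I_d)$. For $|u|\le1$, direct calculation gives
$$\frac{d\gamma_u}{d\gamma}=e^{-u'x-u''},\qquad u'=u+O(u^2/\sqrt d),\qquad u''=\frac{u^2}2+O(|u|^3/\sqrt d).\tag{4}$$

*Non-leaves.* The indicator $D_i$ is a function of $G$. Jensen's inequality and Lemma 3.1(2) give
$$\mathbf E[(\bar b_i-r)^2D_i]\le\mathbf E[(b_i-r)^2D_i]\le CK/N.\tag{5}$$

*Neighbor cells.* Fix $Z_{-i}$ with all its $x$'s and $y$'s moderate. Other values contribute $O(LN^{-38})$ to the expectation. For a set $I$ of $k$ nodes other than $i$, the positions whose $k$ nearest neighbors form $I$ make up the cell
$$B_I=\Big\{z:\ \langle z,Z_j-Z_l\rangle>\tfrac12(\|Z_j\|^2-\|Z_l\|^2)\ \text{ for all }j\in I,\ l\notin I\cup\{i\}\Big\}.$$
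Cells with $\gamma(B_I)<N^{-20k}$ have total measure at most $N^{-19}$ and contribute $O(LN^{-19})$. We consider only the other cells.

The key fact is that a slightly dilated cell fits inside a slight translate of the cell. Put $v=\sum_{j\in I}Z_j$. Since $k^2L=o(d)$,
$$\langle v,Z_j-Z_l\rangle\ge d-Ck\sqrt{dL}\ge d/2$$
for every constraint, and $\|v\|^2\le2kd$.

The right sides of the constraints are $O(\sqrt{dL})$. Multiplying $B_I$ by $e^{-u/\sqrt{2d}}$ changes them by $O(|u|\sqrt L)$. Hence
$$e^{-u/\sqrt{2d}}B_I\subset B_I-w,\qquad w=C|u|\sqrt L\,v/d,\qquad \|w\|^2\le Cu^2kL/d .$$
For $a>1$, Hölder's inequality gives
$$\gamma_u(B_I)\le\gamma(B_I-w)=\int_{B_I}e^{\langle z,w\rangle-\|w\|^2/2}\,d\gamma\le\gamma(B_I)\exp\Big(\frac{20kL}{a}+\frac{a\|w\|^2}{2}\Big).$$
Choosing $a=\sqrt d/|u|$ yields
$$\gamma_u(B_I)\le\gamma(B_I)e^{\eta|u|}\quad(|u|\le1),\qquad \eta=CkL/\sqrt d=o(1).$$
Now use (4). The one-sided derivatives at $u=0$, and Markov's inequality at $u=-1$, give
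$$|\mathbf E[x\mid B_I]|\le\eta,\qquad \gamma(x\ge r-1\mid B_I)\le Ce^{-r/2}.\tag{6}$$

*Leaves.* Let $\mathcal O$ be the set of positions of $Z_i$ for which $D_i=1$, and put $\nu_I=\gamma(\mathcal O\mid B_I)$. By Lemma A.2(3), on $B_I\setminus\mathcal O$ we have $\bar b_i=\mathbf E[b\mid B_I\setminus\mathcal O]$. Treating $\nu_I\le1/2$ and $\nu_I>1/2$ separately shows that, on this set,
$$|\bar b_i|\le2|\mathbf E[b\mid B_I]|+22\sqrt L\,\nu_I .$$
By the first bound in (6),
$$\sum_I\gamma(B_I)\,\mathbf E[b\mid B_I]^2\le2\eta^2+O(N^{-20}).$$
Split $\mathcal O$ according to whether $x\ge r-1$. The second bound in (6) gives
$$\sum_I\gamma(B_I)\nu_I^2\le Ce^{-r/2}\gamma(\mathcal O)+2\gamma(\mathcal O\cap\{x<r-1\}).$$
By Lemma 3.1(2), the expectation of the right side over $Z_{-i}$ is $O(e^{-c\sqrt L}K/N)$. Thus
$$\mathbf E[\bar b_i^2(1-D_i)]\le C\eta^2+o(K/N).$$
Add (5) and sum over $i$. ∎

### A.5 A model with independent labels

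Let $|\delta|\le N^{-1/4}/L$. Under $\tilde{\mathbf P}_\delta$, draw the $Z_i$ independently from $\gamma$. Given the observations, draw independent Bernoulli labels with means
$$\pi_i=q-pq\,\delta\,b_i .$$
Let $\mathbf P^*_\delta$ be this law conditioned on $\sum_ig_i=m$. Note that $\mathbf P_0^*=\mathbf P_0$.

**Lemma A.4.** *Uniformly in this range of $\delta$:*

1. *The total variation distance between $\mathbf P_\delta$ and $\mathbf P^*_\delta$ tends to zero.*
2. *If $f\ge0$ depends only on $Z$ and a fixed set of at most $3N/4$ labels, then $\mathbf E^*_\delta f\le C\,\tilde{\mathbf E}_\delta f$. Consequently, for any functions $a_i$ of $Z$,*
$$\mathbf E^*_\delta\Big(\sum_ia_i(g_i-\pi_i)\Big)^2\le C\sum_i\mathbf E_0a_i^2.\tag{7}$$
3. *For every function $f(G,g)$,*
$$\frac{d}{d\delta}\mathbf E^*_\delta f=-\mathbf E^*_\delta\Big[f\sum_i\frac{pq}{\pi_i(1-\pi_i)}\,\bar b_i\,(g_i-\pi_i)\Big].\tag{8}$$

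*Proof.* (1) Under both laws, $g$ is uniform subject to $\sum_ig_i=m$, and the observations are independent given $g$. Put $u_i=\delta(g_i-q)$. The conditional law of $Z_i$ is $\gamma_{u_i}$ under $\mathbf P_\delta$, and $(1-u_ib)\gamma$ under $\mathbf P^*_\delta$.

By (4), their densities with respect to $\gamma$ differ by $O(\delta^2L+N^{-20})$ where $x$ is moderate. By Cauchy–Schwarz, both give mass $O(N^{-20})$ to the rest. The squared Hellinger distance between the product laws is thus $O(N\delta^4L^2+N^{-19})=o(1)$.

(2) Under $\tilde{\mathbf P}_\delta$, the total $\sum_ig_i$ is binomial with mean $m$, so it equals $m$ with probability at least $c/\sqrt N$. Given $Z$ and the specified labels, at least $N/4$ independent labels remain, with means bounded away from 0 and 1. By Fourier inversion, their sum takes any given value with probability at most $C/\sqrt N$. This proves the first claim. For (7), split the sum into two halves and use conditional independence in each.

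(3) This is a Margulis–Russo type calculation. Write $\pi_j(1)=\pi_j$ and $\pi_j(0)=1-\pi_j$. Then
$$\frac d{d\delta}\tilde{\mathbf E}_\delta f=-pq\sum_i\sum_{g\in\{0,1\}^N}(2g_i-1)\,\mathbf E_0\Big[b_i\,f(G,g)\prod_{j\ne i}\pi_j(g_j)\Big].$$
For fixed $g$, every factor other than $b_i$ is a function of $(G,Z_{-i})$. We may therefore replace $b_i$ by $\bar b_i$. The identity
$$2g_i-1=\pi_i(g_i)\,\frac{g_i-\pi_i}{\pi_i(1-\pi_i)}$$
then gives (8) for $\tilde{\mathbf E}_\delta$. Apply this to $f\,1_{\{\sum g_i=m\}}$, and divide by $\tilde{\mathbf P}_\delta(\sum_i g_i=m)$, which does not depend on $\delta$. ∎

### A.6 Proof of Theorem 5.1

Put $\Delta=1/(r\sqrt{pqK})$, so that $\delta=h_N\Delta$. By Lemma 3.1, $\Delta=o(N^{-1/4}/L)$. By Lemma A.4(1), we may work under $\mathbf P^*$. Let
$$T^\circ=-\frac{\sum_iD_i(g_i-q)}{\sqrt{pqK}} .$$
Lemmas 3.1 and A.4(2) give $T=(1+o_P(1))T^\circ$. Under the null, $\sum_iD_ig_i$ is hypergeometric given $G$, with variance tending to infinity in probability. Hence $T^\circ\to\mathcal N(0,1)$ under $\mathbf P_0$.

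At parameter $u\Delta$, we have the identity
$$T^\circ=-\frac{\sum_iD_i(g_i-\pi_i)}{\sqrt{pqK}}+u\,\frac{\sum_iD_ib_i}{rK}.\tag{9}$$
The first term is $O_P(1)$ by (7). The last fraction tends to 1 in mean, uniformly in $u$, by (5) and Lemmas 3.1(3) and A.4(2). This proves part 3.

For parts 1 and 2, write (8) as $\frac d{du}\mathbf E^*_{u\Delta}f=\mathbf E^*_{u\Delta}[f\Lambda_u]$, where
$$\Lambda_u=-\Delta\sum_i\frac{pq}{\pi_i(1-\pi_i)}\,\bar b_i(g_i-\pi_i).$$
The ratios $pq/\{\pi_i(1-\pi_i)\}$ tend to 1 uniformly. The dimension condition makes the bound in Lemma 5.3 equal to $O(K)$. By (7), $\Lambda_u$ therefore differs from the first term on the right of (9) by a variable with second moment $\Delta^2\{O(K)+o(r^2K)\}=o(1)$. Hence
$$\mathbf E^*_{u\Delta}\big|\Lambda_u-(T^\circ-u)\big|\to0\tag{10}$$
uniformly for bounded $u$.

Fix $M>0$ and a test $\psi$, and define
$$f_u=\psi\,1_{\{|T^\circ|\le M\}}\exp\big\{(h_N-u)T^\circ-(h_N^2-u^2)/2\big\}.$$
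For $u$ between $0$ and $h_N$, this is a uniformly bounded function of $(G,g)$. By (10),
$$\frac d{du}\mathbf E^*_{u\Delta}f_u=\mathbf E^*_{u\Delta}\big[f_u(\Lambda_u-T^\circ+u)\big]=o(1).$$
Integrating from $0$ to $h_N$ gives, uniformly in $\psi$,
$$\mathbf E^*_\delta\big[\psi1_{\{|T^\circ|\le M\}}\big]=\mathbf E_0\big[\psi1_{\{|T^\circ|\le M\}}e^{hT^\circ-h^2/2}\big]+o(1).\tag{11}$$

Take $\psi$ to be the indicator that $T^\circ$ lies in a subinterval of $[-M,M]$. Since $M$ is arbitrary, (11) and the null limit show that $T^\circ\to\mathcal N(h,1)$. This proves part 2.

Now let $\psi$ have asymptotic level $\alpha$, and let $\xi$ be standard normal. For $a,t\ge0$ we have $\psi a\le t\psi+(a-t)_+$. Insert this in (11), and let $N\to\infty$ and then $M\to\infty$. Since $T^\circ$ is tight by part 2,
$$\limsup\mathbf E_\delta\psi\le t\alpha+\mathbf E\big(e^{h\xi-h^2/2}-t\big)_+ .$$
The choice $t=e^{|h|z_\alpha-h^2/2}$ gives (2).

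For (3), average (11) over $\pm\delta$. Repeat the argument with $e^{-h^2/2}\cosh(h\xi)$ and $t=e^{-h^2/2}\cosh(hz_{\alpha/2})$. ∎

### A.7 Proof of Theorem 5.4

Put $T_x=-\sum_ix_i(g_i-q)/\sqrt{pqN}$. The $x_i$ have bounded fourth moments, so $T_x\to\mathcal N(0,1)$ under $\mathbf P_0$. By (4), the log likelihood ratio of the raw data is $hT_x-h^2/2+o_P(1)$.

The Neyman–Pearson lemma and Le Cam's lemmas (van der Vaart, 1998, Chapter 6) give (2), (3), contiguity, and $T_x\to\mathcal N(h,1)$ under $\mathbf P_\delta$. It remains to show that $T_{\rm rank}-T_x\to0$ in $\mathbf P_0$-probability.

Write $\|a\|_N^2=N^{-1}\sum_ia_i^2$. Given $Z$, the difference has mean zero and variance at most $2\|e-x\|_N^2$. So it suffices to prove $\|e-x\|_N\to0$ in probability.

Since $\kappa>1/3$, we have $\lambda(x)\ge N^c$ on any fixed bounded interval. Parts 1 and 2 of Lemma A.3 give
$$\log(|G_1|-k+1)=L-(\ell-x_1)^2/4+O_P(L^{1/4}).$$
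Define the increasing function of the degree
$$\hat x_i=\ell-2\sqrt{\log\{N/(|G_i|-k+1)\}} .$$
Then $\hat x_1-x_1\to0$ in probability. If $\hat x^M$ denotes $\hat x$ clipped to $[-M,M]$, the bounded fourth moments give $\limsup\mathbf E_0\|\hat x^M-x\|_N^2\le C/M^2$.

Let $e'$ be the normal scores arranged in the order of the $x_i$. The empirical laws of $e'$ and $x$ both converge to $\mathcal N(0,1)$ together with their second moments. Their quadratic Wasserstein distance, which is $\|e'-x\|_N$, thus tends to zero in probability.

Since $e$ and $\hat x^M$ are similarly ordered, the rearrangement inequality gives $\|e-\hat x^M\|_N\le\|e'-\hat x^M\|_N$. Hence
$$\|e-x\|_N\le\|e'-x\|_N+2\|\hat x^M-x\|_N .$$
Let $N\to\infty$ and then $M\to\infty$. ∎

### A.8 Proof of Proposition 4.1

Put $t_i=|G_i|-2|G|/N$ and $V=\sum_it_i^2$. Let $A_{ii}=0$ and, for $i\ne j$,
$$A_{ij}=1_{\{(i,j)\in G\}}-\frac{t_i+t_j}{N-2}-\frac{2|G|}{N(N-1)} .$$
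The rows of $A$ sum to zero, and $\sum_j|A_{ij}|\le C|G_i|$. Also
$$V':=\sum_{i<j}A_{ij}^2=|G|-\frac V{N-2}-\frac{2|G|^2}{N(N-1)}.$$
In this notation, the decomposition of $S$ by Chu and Chen (2019) reads
$$S=\frac{\{\sum_it_i(g_i-q)\}^2}{a_NV}+\frac{\{\sum_{i<j}A_{ij}(g_i-q)(g_j-q)\}^2}{a_N'V'},$$
where $a_N=\frac{nm}{N(N-1)}$ and $a_N'=\frac{n(n-1)m(m-1)}{N(N-1)(N-2)(N-3)}$.

We first bound the denominators under the null. The number of nodes with $x_i\in[\ell/2,\ell/2+1]$ is binomial with mean $\gtrsim N^{1/4}k^{3/4}$. By Lemma A.3(2) and Markov's inequality, all but an $o_P(1)$ fraction of them have degree $\gtrsim N^{5/8}k^{3/8}$. This exceeds $2k$ by a power of $N$. So $V\gtrsim(Nk)^{3/2}$ with probability tending to one.

Next, $Nk/2\le|G|\le Nk$ and Lemma A.3(3) give $V'\ge Nk/4$ with probability tending to one. Both bounds carry over to $\mathbf P^*_\delta$ by Lemma A.4(2).

Work under $\mathbf P_\delta^*$, and write $g_i-q=\xi_i+w_i$ with $\xi_i=g_i-\pi_i$. Then $|w_i|\le w:=3|\delta|\sqrt L$.

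In the linear form, $\sum_it_i\xi_i=O_P(\sqrt V)$ by (7), and $|\sum_it_iw_i|\le CNkw=o_P(\sqrt V)$.

The quadratic form has three parts.

- The part $\sum_{i<j}A_{ij}\xi_i\xi_j$ is $O_P(\sqrt{Nk})$. To see this, split the nodes into three nearly equal blocks, apply Lemma A.4(2) within each block and each pair of blocks, and use $V'\le Nk$.
- By (7) and Lemma A.3(3), the mixed part has second moment at most $Cw^2\,\mathbf E_0\sum_i|G_i|^2=o(Nk)$.
- The part $\sum_{i<j}A_{ij}w_iw_j$ has absolute value at most $CNkw^2=o(\sqrt{Nk})$.

Thus $S=O_P(1)$ under $\mathbf P^*_\delta$. Lemma A.4(1) transfers this to $\mathbf P_\delta$. ∎
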